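# Gridlock Without Regret: On Regret-Minimizing Route Choice in Flows over Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum, Even-Dar and Ligett proved that traffic in a static routing game approaches Nash equilibrium whenever infinitesimal drivers use regret-minimizing algorithms. We ask whether this remains true in Vickrey's queueing model, the standard model in which congestion builds up and clears within each day.

It is true for parallel links, and false for a network of three edges. Our main result is that it can fail by the largest possible factor. For any constant $c$, we construct series-parallel networks with $n$ vertices, one origin and one destination, whose capacity is $c$ times the demand. At Nash equilibrium nobody waits. Yet drivers with no regret, and even no swap regret, can reduce throughput by a factor $\Omega(n)$ on 99% of days. The outcome is a strict correlated equilibrium, and it is locally attracting for Hedge when one of the experts is a route recommendation. A matching upper bound shows that the price of total anarchy for flows over time is $\Theta(n)$.

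**Key words and phrases:** regret minimization, correlated equilibria, flows over time, price of anarchy

## 1 Introduction

Equilibrium analysis of traffic needs a reason to believe that drivers reach equilibrium. Blum, Even-Dar and Ligett [4] gave one that assumes very little. Suppose each commuter does as well, over many days, as her best fixed route in hindsight. Then in the Wardrop model with latencies of bounded slope, most days are close to equilibrium, whatever algorithms the commuters use. Price of Anarchy bounds therefore apply to learning drivers.

The Wardrop model has no clock within a day: a driver loads all the edges of her route at once. In Vickrey's model [24], she meets the edges one after another and waits in a first-in-first-out queue at each. Its equilibria, the *Nash flows over time*, are by now well understood for one origin and one destination. They exist [7], their arrival times are unique [19], and approximate equilibria are close to exact ones [20]. Their queues stay bounded whenever demand does not exceed the capacity of the network [8]. It is natural to expect that regret minimization justifies these equilibria too.

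**Our Contribution** We show that it does not, and we determine the worst-case cost.

1. On parallel links, all regret-minimizing play approaches equilibrium (Theorem 3.1). This fails when two links merge into a third (Theorem 3.2).
2. On $n$-vertex networks with any fixed factor of spare capacity, play with no swap regret can delay drivers by a factor $\Omega(n)$ on almost all days, although the equilibrium has no queues (Theorem 4.1). This is our main result.
3. A standard algorithm converges to this outcome. It suffices that drivers run Hedge over the fixed routes and the suggestion of an advisor, and start with enough weight on the advisor (Theorem 5.1).
4. In every network, the average arrival time of regret-minimizing drivers is at most $4n$ times the optimum (Theorem 6.1). The factor $\Omega(n)$ is thus tight for this objective.

### 1.1 Regret and Nash equilibria

In a static game, a driver who changes one edge of her route pays the same as before on the others. With queues, she also changes the time at which she reaches every later edge. A small delay early in the trip can put her behind a large crowd later. In our construction the congestion is its own enforcement: a driver who tries to get around the jam is likely to end up at the back of it.

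### 1.2 Regret and correlated equilibria

Bad examples for external regret can often be dismissed, because the players keep taking actions that they would gain by replacing. Swap regret rules this out and leads to correlated equilibrium [6]. Our examples meet this stronger standard. In the main construction every driver, given her recommended route, strictly prefers it to every other route. The advisor needs no private knowledge of road conditions, since the network is deterministic. In the static model such an advisor cannot change the equilibrium cost at all [4, 14].

### 1.3 Related work

For static games, the convergence theorem of [4] was developed further by Krichene, Drighès and Bayen [15] and by Koessler, Scarsini and Tomala [14]. Blum et al. [5] introduced the price of total anarchy, and Roughgarden [22] showed that it equals the Price of Anarchy in broad classes of games.

For the structure and efficiency of Nash flows over time, see [13, 7, 9]. The closest work on learning comes from transportation science. Delay at a single bottleneck is a monotone operator [23], and Mounce [17] used this to prove convergence of a route-swapping process when each route has one bottleneck. Theorem 3.1 rests on the same monotonicity. Mounce and Smith [18] showed that monotonicity fails in networks. That blocks one method of proof, but does not decide what regret-minimizing drivers can do. Instability is also known for particular dynamics of departure-time choice (see [2]), whereas our departure times are fixed. Griesbach et al. [12] study information design in Vickrey's model with uncertain travel times. We know of no earlier bounds for general regret-minimizing route choice in this model.

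Gaitonde and Tardos [11], and Palma Foster and Tardos [21], study a different model with one layer of servers, where a constant factor of spare capacity keeps the queues of no-regret learners stable. In our setting no constant factor suffices. Passing a burst through a sequence of gadgets is an idea familiar from the instability of FIFO in adversarial queueing [1, 3]. Those networks have cycles and their routes are imposed by an adversary. Ours are acyclic, and every driver must want to take her route.

## 2 Preliminaries

### 2.1 Flows over time

A network is a directed multigraph with $n$ vertices, an origin and a destination. Edge $e$ has capacity $\nu_e>0$ and transit time $\tau_e\ge0$. Let $\mathcal P$ be the set of simple origin–destination paths. Infinitesimal drivers depart at constant rate $u$ during $(0,H)$, where $H\le\infty$. A *flow* consists of measurable rates $f_P(\theta)\ge0$ with $\sum_P f_P(\theta)=u$ for each departure time $\theta$.

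Let $F_e(\xi)$ be the mass that has entered $e$ by time $\xi$. A driver who enters $e$ at time $\xi$ leaves it, and enters her next edge, at time

$$D_e(\xi)=\tau_e+\max_{0\le\xi'\le\xi}\Big(\xi'+\frac{F_e(\xi)-F_e(\xi')}{\nu_e}\Big).\tag{2.1}$$

This function is continuous and non-decreasing. We assume that the graph is acyclic or that all transit times are positive. These rules then determine all the $D_e$, by induction over the graph or over time [7]. Composing them along $P$ gives the *arrival time* $d_P(\theta;f)$, which is defined even if nobody uses $P$.

When $\tau_e=0$ and $\xi_0\le\xi$, equation (2.1) gives

$$D_e(\xi)=\max\Big\{D_e(\xi_0)+\frac{F_e(\xi)-F_e(\xi_0)}{\nu_e},\ \max_{\xi_0\le\xi'\le\xi}\Big(\xi'+\frac{F_e(\xi)-F_e(\xi')}{\nu_e}\Big)\Big\}.\tag{2.2}$$

### 2.2 Equilibria and social cost

A flow is at *Nash equilibrium* if almost every driver uses a path that minimizes her arrival time. Equilibria exist [7], and all have the same arrival times [19]. For $H<\infty$, define

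$$C(f)=\frac1{uH}\int_0^H\sum_Pf_Pd_P\,d\theta,\qquad \operatorname{gap}(f)=C(f)-\frac1H\int_0^H\min_Pd_P\,d\theta .$$

The social cost $C(f)$ is the average arrival time. The condition $\operatorname{gap}(f)\le\varepsilon$ is the analogue of the average-$\varepsilon$-Nash condition of [4].

**Definition 2.1.** A random flow $f$ is a *correlated equilibrium* if, for all $\theta\in(0,H)$ and all paths $P\ne P'$,

$$\mathbf E\big[f_P(\theta)\,(d_{P'}(\theta;f)-d_P(\theta;f))\big]\ge0 .$$

It is *strict* if all these inequalities are strict.

### 2.3 Regret-minimizing algorithms

The game is played on days $t=1,2,\dots$, and each day starts with an empty network. On day $t$, a driver departing at $\theta$ draws her path from the distribution $f^t(\theta)/u$. Her *swap regret* is

$$\max_{\phi:\mathcal P\to\mathcal P}\ \frac1T\sum_{t=1}^T\sum_P\frac{f^t_P(\theta)}u\big(d_P(\theta;f^t)-d_{\phi(P)}(\theta;f^t)\big).$$

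Her *external regret* is the same maximum over constant maps $\phi$. For $H<\infty$, let $R(T)$ be the average over $\theta$ of the positive part of the external regret.

The following implementation argument is standard (see [16]).

**Proposition 2.2.** *For every correlated equilibrium and every event $\mathcal E$ about the flow, there are no-swap-regret algorithms under which $\mathcal E$ occurs on a limiting fraction $\Pr[\mathcal E]$ of days.*

*Proof.* Draw $f^1,f^2,\dots$ independently. By the strong law and Fubini's theorem, almost surely $\mathcal E$ has the right frequency and swap regret tends to zero for almost every $\theta$. Fix such a sequence. Each driver plays $f^t(\theta)/u$ for as long as the costs she observes are those of the sequence. At the first discrepancy she switches permanently to the algorithm of [6]. The exceptional null set of drivers uses that algorithm from the start. □

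## 3 Small networks: Parallel links and one merge

We first locate the point at which the static theorem stops being true.

**Theorem 3.1.** *Consider parallel links with smallest capacity $\nu_{\min}$, and let $H<\infty$. If $R(T)\le\varepsilon$, then*

$$\frac1T\sum_{t=1}^T\operatorname{gap}(f^t)\le\varepsilon+2\sqrt{2uH\varepsilon/\nu_{\min}}.$$

*Proof.* Let $z_e$ be the mass queued at $e$, so that $d_e=\theta+\tau_e+z_e/\nu_e$. Mark the quantities of a fixed equilibrium with a star. We have $z_e'=f_e-\nu_e+\omega_e$, where the unused capacity $\omega_e\ge0$ vanishes when $z_e>0$. Hence $(z_e-z_e^*)(z_e-z_e^*)'\le(z_e-z_e^*)(f_e-f_e^*)$.

Put $\Gamma=\sum_ed_e^*(f_e-f_e^*)=\sum_ef_e(d_e^*-\min_{e'}d^*_{e'})\ge0$. Dividing the previous inequality by $\nu_e$, summing and integrating gives

$$\sum_e\frac{(z_e(\theta)-z_e^*(\theta))^2}{2\nu_e}+\int_0^\theta\Gamma\le\int_0^\theta\sum_ed_e(f_e-f_e^*).$$

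Averaged over days, the right side is at most $uH\varepsilon$. So for each $\theta$, the average of $\max_e|d_e-d_e^*|$ is at most $\sqrt{2uH\varepsilon/\nu_{\min}}$. The theorem follows from

$$\operatorname{gap}(f)\le\frac1{uH}\int_0^H\Gamma+\frac2H\int_0^H\max_e|d_e-d_e^*|.\qquad\square$$

**Theorem 3.2.** *There are a network with three edges and two paths, a constant $\varepsilon_0>0$, and a correlated equilibrium in which every realized flow has gap at least $\varepsilon_0$.*

*Proof.* Let $u=H=2$. Edge $a$ has capacity 1 and transit time 0. A parallel edge $b$ has capacity 2 and transit time 1. Both feed a last edge with capacity 1 and transit time 0.

Drivers with $\theta\le1$ take $a$. They leave it at $2\theta\le\theta+1$, so their choice is optimal. On $(1,2)$, let $f_a=1+z'$ and $f_b=1-z'$, where $z(1)=z(2)=0$ and $|z'|\le1/2$. A driver in this interval leaves $a$ at $\theta+1+z(\theta)$, or $b$ at $\theta+1$. Both times lie in $[2,3]$.

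Edge $a$ releases flow at rate 1 throughout $[0,3]$, so the last edge is never idle then. A driver who enters it at $\xi\in[2,3]$ leaves at $\xi+F_b(\xi-1)=2\xi-2-z(\xi-1)$. Therefore

$$\Delta(\theta):=d_a(\theta)-d_b(\theta)=3z(\theta)-z(\theta+z(\theta)).$$

We need a random $z$ with $\mathbf E[(1+z')\Delta]\le0\le\mathbf E[(1-z')\Delta]$ at each $\theta$.

Let $Z(x)=\lambda(\cos x+\cos2x)-\lambda^4$ and $\Delta_0(x)=3Z(x)-Z(x+Z(x))$, and take $x$ uniform modulo $2\pi$. The substitution $y=x+Z(x)$ gives

$$\mathbf E[(1+Z')\Delta_0]=2\,\mathbf EZ=-2\lambda^4<0 .$$

Taylor expansion gives $\mathbf E[Z'\Delta_0]=-\mathbf E[ZZ'^2]+O(\lambda^4)=-\frac34\lambda^3+O(\lambda^4)$. Hence

$$\mathbf E[(1-Z')\Delta_0]=\tfrac32\lambda^3+O(\lambda^4)>0$$

for a small fixed $\lambda>0$.

Now let $p(\theta)=\kappa(\theta-1)(2-\theta)$, let $\varphi'=1/p$, and set $z=p\,Z(\varphi+U)$ with $U$ uniform modulo $2\pi$. Write $x=\varphi(\theta)+U$. Since $|p'|\le\kappa$, we have, uniformly in $\theta$ and $U$,

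$$z'=Z'(x)+O(\kappa),\quad p(\theta+z)=p(\theta)(1+O(\kappa)),\quad \varphi(\theta+z)=\varphi(\theta)+Z(x)+O(\kappa).$$

Thus $\Delta/p=\Delta_0(x)+O(\kappa)$, and both required inequalities hold for small $\kappa>0$.

Finally, $|\Delta|\ge2|z|>0$ at a maximum of $|z|$, and both paths carry rate at least $1/2$ on $(1,2)$. So $\operatorname{gap}(f)\ge\frac18\int_1^2|\Delta|$. This is a positive continuous function of $U$, so it has a positive minimum. □

## 4 General networks: Gridlock on most days

**Theorem 4.1.** *For every integer $c\ge2$ and every $\varepsilon>0$ there is an $\alpha>0$ such that the following holds for all large $n$. There is a series-parallel network with at most $n$ vertices, zero transit times and minimum cut $cu$ that has, for every $H\le\infty$, a strict correlated equilibrium in which, with probability at least $1-\varepsilon$:*

*(a) if $H=\infty$, then $d_P(\theta;f)\ge\alpha n\theta$ for all $P$ and $\theta$;*

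*(b) if $H<\infty$, then $C(f)\ge\alpha nH$.*

At Nash equilibrium in such a network, driver $\theta$ arrives at time $\theta$. In case (a), the mass delivered by time $\xi$ is at most $u\xi/(\alpha n)$, so the queues grow without bound. By Proposition 2.2, no-swap-regret algorithms can produce these outcomes on a $1-\varepsilon$ fraction of days.

The idea is as follows. A platoon can fill a set of parallel lanes so that they all finish serving it at the same instant. No later driver can then overtake its tail, and repeating the maneuver delays the tail again and again. A member of the platoon who changes lanes risks being dropped to the tail. This is costly if the next stretch of road holds back only the rear of the platoon. That stretch is policed in the same way, on other days, by a shorter stretch after it, and so on. The last stretch has constant length and is policed by merging traffic.

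We describe the network, prove a sequence of lemmas, and then assemble them.

### 4.1 The network

It suffices to obtain probability $1-3\varepsilon$ for $\varepsilon<1/4$. Fix the following constants, which we have not optimized:

$$L=10^9,\quad M=cL,\quad r=\frac1M,\quad p=\frac r{10},\quad \eta=\frac{\varepsilon p}{120},\quad \delta=\frac{\varepsilon p}{4000L},\quad \rho=\frac1{1-\delta}.$$

Let $N_0=\lceil20/(pr\delta)\rceil$, $N_j=2^jN_0$ and $K_j=N_jr\delta$. Note that $K_j\ge20/p$ and $\delta\le\eta/20$. We then take an integer $J$ sufficiently large, and after it an integer $k$ sufficiently large.

- A *block* consists of $k$ parallel *lanes*, each of capacity $\nu=1/k$.
- A *chain* consists of *segments* $J,J-1,\dots,0$ in series, in that order. Segment $j$ is a series of $N_j$ blocks.
- A *group* consists of $L$ parallel chains followed by one *exit edge* of capacity 1.
- The network consists of $M$ parallel groups.

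All transit times are zero and $u=L$. The minimum cut is $M=cu$. A flow of rate at most 1 that is spread evenly over a block creates no queue.

An ordered pair of distinct paths has one of the following *types*:

- they lie in the same chain and differ exactly in a given nonempty set $S$ of block positions;
- they lie in different chains of one group;
- they lie in different groups.

We call the last two types *outer*. Permuting groups, chains within a group, and lanes within a block gives a group of automorphisms that is transitive on the pairs of each type.

Given a flow and a type, draw $P$ from $f(\theta)/u$, and draw $P'$ uniformly among the paths such that $(P,P')$ has that type. The *loss* from deviating is

$$g(\theta)=\mathbf E[d_{P'}(\theta)-d_P(\theta)].$$

If we apply a uniformly random automorphism to the flow, then by transitivity every fixed pair $(P,P')$ of that type satisfies

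$$\mathbf E[f_P(\theta)(d_{P'}(\theta)-d_P(\theta))]=u\,g(\theta)/|\mathcal P|.\tag{4.1}$$

So it is enough to make the expected loss positive for each type and each $\theta$.

We first take $H=\infty$ and build *self-similar* flows, meaning that $f(\rho\theta)=f(\theta)$. For these, $g(\rho\theta)=\rho g(\theta)$. We write $\bar g$ for the mean of $g$ on $(1/\rho,1]$, and $\|g\|$ for the supremum of $|g|$ there. This interval has length $\delta$.

### 4.2 Platoons that cannot be overtaken

Let $0<w\le m\le\delta/4$ and $b\ge1$. Consider a self-similar inflow to a block, of rate at most 1, that is a step function of total mass $m$ on $(b/\rho,b]$. We call this mass the *platoon* and $b$ its *tail time*. Its last $w$ units are the *rear*, and the rest is the *front*.

The inflow is a *$(b,w)$-wave* if the rear arrives at rate at least $\nu$ throughout an interval ending at $b$. Its *spread* $X$ is the mean of $b-\xi$ over the arrival times $\xi$ of the rear.

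**Lemma 4.2.** *A $(b,w)$-wave can be routed self-similarly through a block so that, for some $b'=b+q$ with $0\le q\le w$:*

*(a) Every lane has $D_e(b)=b'$. The outflow is a $(b',w)$-wave with the same platoon and the same rear.*

*(b) A front driver who arrives at $\xi$, with $\mu$ units of the platoon ahead of her, leaves at $\max\{\xi,b'/\rho+\mu\}$ whichever lane she takes.*

*(c) The new spread $X'$ satisfies $w\le2X'\le X+q+\nu(\delta b')^2/w$.*

*(d) Move a uniformly random rear driver to a uniformly random lane, or to a uniformly random lane other than her own. She then leaves at $b'$ with probability at least $w/(16X')-\nu/2$.*

*Proof.* The front spreads evenly over the lanes. The rear fills them one at a time, each until its exit time reaches $b'$.

*Choice of $b'$.* Let $\xi(\mu)$ be the arrival time of the rear driver with $\mu$ units of the rear ahead of her, and put $\xi(\mu)=b$ for $\mu\ge w$. For a candidate $b'\ge b$, let $A=b'/\rho+m-w$ and $\mu_0=0$. For $l=1,\dots,k$ define

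$$o_l=\max\{\xi(\mu_{l-1}),A\},\qquad y_l=b'-o_l,\qquad \mu_l=\mu_{l-1}+\nu y_l.\tag{4.2}$$

Since $\delta b'>m$, we have $b'-A>w$. Also $\delta b'\ge y_1\ge\dots\ge y_k\ge0$.

The number $\mu_k$ is continuous in $b'$ and tends to infinity with $b'$. For $b'=b$ we have $\mu_k\le w$, by induction on $l$, because $\nu(b-\xi(\mu))\le w-\mu$ for $\mu\le w$. So we can choose $b'\ge b$ with $\mu_k=w$. Send the part of the rear between $\mu_{l-1}$ and $\mu_l$ to lane $l$, and do the same at every scale $\rho^i$, $i\in\mathbb Z$.

We have $y_k\le\sum_l\nu y_l=w<b'-A$. Hence $o_k=\xi(\mu_{k-1})\le b$, and $q\le y_k\le w$.

*Parts (a) and (b).* Suppose for now that every lane has $D_e(b/\rho)=b'/\rho$. The front enters each lane at rate at most $\nu$, so (2.2) gives (b). It also shows that the first rear driver in lane $l$ leaves at $o_l$. The rear enters that lane at rate at least $\nu$, so the lane releases it at rate $\nu$ during $(o_l,b']$. Anyone who enters the lane after it has been filled, and by time $b$, leaves at $b'$. The front has left by $o_1$, and the rear leaves at a rate between $\nu$ and 1 during $(o_1,b']$. This gives (a).

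To remove the supposition, note from (2.2) that $D_e(\rho^ib)$ is a 1-Lipschitz function of $D_e(\rho^{i-1}b)$. We have just shown that this function maps $\rho^{i-1}b'$ to $\rho^ib'$. Thus $|D_e(\rho^ib)-\rho^ib'|$ is non-increasing in $i$. It tends to zero as $i\to-\infty$, so it is zero.

*Part (c).* From the outflow, $2wX'=\sum_l\nu y_l^2$. This is at least $w^2$ by Cauchy–Schwarz. A rear driver in lane $l<k$ arrives by time $o_{l+1}$, so

$$w(X+q)=\int_0^w(b'-\xi(\mu))\,d\mu\ \ge\ \sum_{l<k}\nu y_ly_{l+1}\ \ge\ \sum_{l\ge2}\nu y_l^2\ \ge\ 2wX'-\nu(\delta b')^2 .$$

*Part (d).* Let $\beta=w/(8X')\le1/4$. By Cauchy–Schwarz, the first $\lfloor\beta k\rfloor$ lanes carry at most $\sqrt{2\beta wX'}=w/2$ of the rear. Every other rear driver finds at least $\beta k-1$ lanes already filled, and leaves at $b'$ if moved to one of them. The probability is therefore at least $(\beta-\nu)/2$. □

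We call this routing *filling with rear $w$*.

**Lemma 4.3.** *Let a wave with tail time $b$ and spread at most $\delta/2$ fill $N$ consecutive blocks with rear $w$. Suppose that $k\ge4\delta^2(b+Nw)^2/w^2$. Then the spread stays at most $\delta/2$, and the tail time increases by between $Nw/4-\delta/2$ and $Nw$. If $w=m$ and $k\ge20\delta/m$, then the probability in Lemma 4.2(d) is at least $m/(10\delta)$ at every block.*

*Proof.* Lemma 4.2(c) gives $2X_i\le X_{i-1}+q_i+w/4$. As $q_i\le w\le\delta/4$, induction gives $X_i\le\delta/2$. Summing the same inequality and using $X_i\ge w/2$,

$$\sum_{i=1}^Nq_i\ge\sum_{i=1}^N(X_i-w/4)-X_0\ge Nw/4-\delta/2 .$$

The probability is at least $m/(8\delta)-m/(40\delta)=m/(10\delta)$. □

We take $k$ large enough for every use of this lemma below. Some $k=O(4^J)$ suffices.

### 4.3 Each segment polices the one before it

For $1\le j\le J$, define a flow $h^j$ as follows. Every chain receives rate $r$. This inflow is a $(1,m)$-wave with $m=r\delta$ and spread $\delta/2$. Segment $j$ is filled with rear $m$. Its outflow is also a wave with rear $\eta m$ and no larger spread, and segment $j-1$ is filled with rear $\eta m$. In all other blocks the flow is spread evenly. Let $g_j$ be the loss of a given type under $h^j$.

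**Lemma 4.4.** *Under $h^j$ we have $d_P(\theta)\ge K_j\theta/8$ for all $P$ and $\theta$, and $\|g_j\|\le3\delta K_j$. Moreover:*

*(a) if the type is outer, or $S$ meets segment $j$, then $\bar g_j\ge p\delta K_j/10$;*

*(b) if $S$ misses segment $j$ and meets segment $j-1$, then $\bar g_j\ge-3\eta\delta K_j$;*

*(c) if $S$ misses both segments, then $g_j=0$.*

*Proof.* Let $B'$ and $B$ be the tail times after segments $j$ and $j-1$. By Lemma 4.3,

$$K_j/4\le B'\le B\le2K_j,\qquad B-B'\ge\eta K_j/8-\delta/2\ge2\delta K_j\ge\delta B .$$

In particular $B'\le B/\rho$.

Consider departure times in $(1/\rho,1]$. By Lemma 4.2(a) and monotonicity of the exit times, such a driver leaves her chain during $[B/\rho,B]$, whatever path she takes. Since $B/\rho\ge K_j/8$, scaling gives the bound on $d_P$. If she is ever at a vertex at its tail time, she leaves the chain at $B$.

A driver who is in the front in segment $j-1$ enters that segment by $B'\le B/\rho$. By repeated use of Lemma 4.2(b), she leaves the chain by $B/\rho+m$.

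An exit edge receives mass $\rho^iLm=\rho^i\delta/c$ during the window $(\rho^{i-1}B,\rho^iB]$, which has length $\rho^i\delta B$. In (2.1), whole windows therefore add nothing to the wait, and at most two windows are partial. So up to time $B$, the wait at an exit edge is at most $2\delta/c\le\delta$. All the arrival times we consider thus lie in $[B/\rho,B+\delta]$, an interval of length at most $3\delta K_j$. This bounds $\|g_j\|$.

For (a), take a uniformly random driver of the platoon. If she obeys, her expected arrival time is at most $B/\rho+m+\eta\delta B+\delta$. If she deviates on $S$, she reaches the first block of $S$ in segment $j$ at her usual time. By Lemma 4.3, she leaves it at the tail time with probability at least $p$. For an outer type, the same holds at the first block of segment $j$, because all chains carry the same flow. Her expected arrival time is then at least $B/\rho+p\delta B$. Since $\eta\le p/5$ and $K_j\ge20/p$,

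$$\bar g_j\ge(p-\eta)\delta B-2\delta\ge p\delta K_j/5-2\delta\ge p\delta K_j/10 .$$

For (b), the deviating driver enters segment $j-1$ at her usual time. If she is in the front, her choice of lanes has no effect, by Lemma 4.2(b). She is in the rear with probability $\eta$, and then gains at most $3\delta K_j$.

For (c), she deviates only in blocks that have no queues. □

### 4.4 Merging traffic polices the last segment

For each block position $i$ in segment 0, define a self-similar flow $h^{0,i}$ as follows. Let $\omega=\delta/64000$.

- The first chain of the first group receives rate $1/40$, so its platoon has mass $m_0=\delta/40$. Block $i$ of this chain is filled with rear $m_0$.
- Each other chain of that group receives rate 1 during $(1-\omega,1]$ and its scaled copies, and nothing at other times. We call these the *bursts*.
- The remaining flow is spread evenly over the other $M-1\ge L$ groups, where it creates no queue.

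In every block except the filled one, the flow is spread evenly. Let $g_0$ be the loss of a given type, averaged over the $N_0$ choices of $i$.

**Lemma 4.5.** *For an outer type, $\|g_0\|\le3L$. For type $S$, let $A_S=\delta\,|S\cap\text{segment }0|/(40LN_0)$. Then $\bar g_0\ge A_S$ and $\|g_0\|\le LA_S$.*

*Proof.* We first show that the tail time $b'=1+q$ after block $i$ is very close to 1. In (4.2), put $v_l=b'-\xi(\mu_{l-1})$. Then $v_l\le v_1=\delta+q\le2\delta$, so $y_l=\min\{v_l,\delta b'\}\ge v_l/2$. The inflow rate is $1/40$, so $v_{l+1}=v_l-40\nu y_l\le(1-20/k)v_l$. Hence

$$q=v_{k+1}\le2\delta e^{-20}\le\omega .$$

It follows that exactly one burst meets $(b'/\rho,b']$, and it lies inside this interval. Its mass is $Y=(L-1)\omega$.

A driver departing by time 1 arrives by $b'+Lb'\le3L$ on any path. This proves the claim for outer types.

A deviation of type $S$ has no effect unless $i\in S$ and the driver is in the first chain of the first group. Consider such a driver in the platoon. She reaches the exit edge $e$ at some $\xi\in[b'/\rho,b']$, whether or not she obeys. By (2.2),

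$$0\le D_e(\xi)-D_e(b'/\rho)\le2\delta+Y\cdot\mathbf 1[\xi>1-\omega],\qquad D_e(b')-D_e(b'/\rho)\ge Y .$$

The chain releases flow at rate at most 1. So an obedient driver has $\xi>1-\omega$ with probability at most $2\omega/m_0=1/800$. A deviating driver has $\xi=b'$ with probability at least $1/400$, by Lemma 4.3.

Her mean loss is therefore at least $Y/800-2\delta\ge\delta$, and its absolute value never exceeds $Y+2\delta\le L\delta$. These drivers form a fraction $1/(40L)$ of those departing at each moment. Averaging over $i$ finishes the proof. □

### 4.5 Mixing the flows

Choose an index $j\in\{0,\dots,J\}$ with probability $\pi_j$. Here $\pi_0=\varepsilon$, and for $j\ge1$ the $\pi_j$ are proportional to $\varepsilon^{J-j}$ and sum to $1-\varepsilon$. Thus $\pi_J\ge1-2\varepsilon$ and $\pi_1\le\varepsilon^{J-1}$. Let $h=h^j$ if $j\ge1$, and let $h=h^{0,i}$ with $i$ uniform if $j=0$. The expected loss is $g=\sum_j\pi_jg_j$.

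**Lemma 4.6.** *If $J$ is large enough, then $\bar g\ge100\delta\|g\|>0$ for every type.*

*Proof.* For $j\ge1$ put $a_j=\pi_j\delta K_j$, so that $a_{j+1}=(2/\varepsilon)a_j$. As $J\to\infty$, we have $a_1\to0$ and $a_J\to\infty$. Take $J$ so large that $a_1\le\varepsilon\delta/(40LN_0)$ and $pa_J/20\ge3L$.

For an outer type, let $W=\sum_{j\ge1}a_j$. Lemmas 4.4 and 4.5 give $\bar g\ge pW/10-3L\ge pW/20$ and $\|g\|\le4W$. This suffices.

For type $S$, let $W$ be the sum of $a_j$ over the segments $j\ge1$ that $S$ meets, and let $W_0=\varepsilon A_S$. Since $S\neq\emptyset$, we have $W+W_0>0$. If $S$ meets segment 0, then $a_1\le W_0$. So the sum of $a_j$ over all $j$ such that $S$ meets segment $j-1$ is at most $2W/\varepsilon+W_0$. The two lemmas now give

$$\bar g\ge\frac p{10}W+W_0-3\eta\Big(\frac{2W}\varepsilon+W_0\Big)\ge\frac p{20}(W+W_0),$$

$$\|g\|\le3W+3\Big(\frac{2W}\varepsilon+W_0\Big)+LW_0\le\frac{2L}\varepsilon(W+W_0).$$

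The ratio of these bounds is $\varepsilon p/(40L)=100\delta$. □

So deviating hurts on average over a platoon. To make it hurt every driver, we hide her position in the platoon by randomizing the time scale.

**Lemma 4.7.** *Suppose that $g(\rho x)=\rho g(x)$ and $\bar g\ge100\delta\|g\|>0$.*

*(a) Let $s=\rho^U$ with $U$ uniform on $[0,1]$. Then $\mathbf E[s\,g(\theta/s)]=\gamma_0\theta$ for a constant $\gamma_0>0$.*

*(b) Let $H<\infty$, let $\theta_0$ be uniform on $(0,H)$, and let $s=V(H-\theta_0)$, where $V$ is independent with density $\psi(V)=4(1-V)^3$ on $[0,1]$. Then for every $\theta\in(0,H)$,*

$$\mathbf E\Big[s\,g\Big(\frac{\theta-\theta_0}s\Big)\,\mathbf 1[\theta_0<\theta\le\theta_0+s]\Big]>0 .$$

*Proof.* The function $\gamma(x)=g(x)/x$ is periodic in $\ln x$ with period $\ln\rho\le2\delta$, and $|\gamma|\le2\|g\|$. Its mean over a period is

$$\gamma_0=\frac1{\ln\rho}\int_{1/\rho}^1g(x)\,x^{-2}\,dx .$$

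On this interval $\delta/(x^2\ln\rho)$ is within $3\delta$ of 1. Hence $\gamma_0\ge\bar g-3\delta\|g\|\ge97\delta\|g\|$. Since $s\,g(\theta/s)=\theta\gamma(\theta/s)$, part (a) follows.

For (b), condition on $\theta_0<\theta$. Put $y=H-\theta$, $R=H-\theta_0$ and $z=1-y/R$. The conditional expectation is

$$(R-y)\int_z^1\gamma(z/V)\,\psi(V)\,dV .$$

Let $G(V)=\int_z^V(\gamma(z/v)-\gamma_0)\,dv/v$. Whole periods cancel, so $|G|\le8\delta\|g\|$. We also have $G(z)=0$, $\psi(1)=0$ and $|(V\psi)'|\le12(1-V)^2$. Integrating by parts,

$$\int_z^1\gamma(z/V)\psi\,dV=\gamma_0(1-z)^4-\int_z^1G\,(V\psi)'\,dV\ \ge\ \delta\|g\|\Big(\frac yR\Big)^3\Big(97\,\frac yR-32\Big).$$

It remains to integrate over $R\in(y,H)$. Under the weight $(R-y)(y/R)^3\,dR$ on $(y,\infty)$, the mean of $y/R$ is $(y^2/6)/(y^2/2)=1/3$. Restricting to $R<H$ can only increase this mean. As $97/3>32$, the integral is positive. □

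*Proof of Theorem 4.1.* The network has at most $2^{J+1}MLN_0$ vertices. Take the largest $J$ for which this is at most $n$. Then $K_J\ge nr\delta/(4ML)=\Omega(n)$.

Suppose $H=\infty$. Draw $h$ as above and, independently, $s$ as in Lemma 4.7(a). Set $f(\theta)=h(\theta/s)$ and apply a uniformly random automorphism. By (4.1) and Lemmas 4.6 and 4.7, this is a strict correlated equilibrium. With probability at least $1-2\varepsilon$ we have $j=J$, and then $d_P(\theta)\ge K_J\theta/8$ by Lemma 4.4.

Suppose $H<\infty$. Draw $(\theta_0,s)$ as in Lemma 4.7(b), and set $f(\theta)=h((\theta-\theta_0)/s)$ on $(\theta_0,\theta_0+s]$. Earlier drivers spread evenly over all paths. Later drivers do the same if $j\ge1$. If $j=0$, they spread evenly over the paths outside the first group. Again we finish by applying a random automorphism.

For departures in $(\theta_0,\theta_0+s]$, the arrival times on all paths are those of $h$, shifted and scaled. Indeed, the earlier drivers leave no queue, and the interval ends with a complete platoon. If $j\ge1$, Lemma 4.2(a) and induction along the chains show that no later driver reaches a vertex before that platoon's tail time. If $j=0$, the flow removed from the first group would not have reached any vertex of its first chain before the tail time, and all other chains and exit edges remain free of queues.

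Outside the interval the loss is non-negative. A driver whose path is uniform has a uniform deviation as well, so her loss is zero. The remaining drivers never wait. Equation (4.1) and Lemmas 4.6 and 4.7(b) therefore give a strict correlated equilibrium.

Choose $\varepsilon'>0$, depending only on $\varepsilon$, with $\Pr[s\ge\varepsilon'H]\ge1-\varepsilon$. When $j=J$, the drivers in the second half of the interval form a fraction $s/(2H)$ of all drivers and arrive no earlier than $sK_J/16$. So with probability at least $1-3\varepsilon$ we have $C(f)\ge\varepsilon'^2K_JH/32$. □

**Remark 4.8.** By symmetry, the mean flow $\mathbf Ef$ is the even spreading, which is an optimal Nash equilibrium. Route counts averaged over many days would show nothing wrong.

**Remark 4.9.** Zero transit times are not essential to the loss of throughput. All paths to a given vertex have the same number of edges. Giving every edge the same positive transit time therefore adds a constant to all arrival times and changes no incentive.

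## 5 Standard algorithms: Hedge with route advice

The algorithms of Proposition 2.2 are built for the purpose. We now use strictness to show that an ordinary algorithm reaches the same outcome.

Take the network of Theorem 4.1 with $H=\infty$. On day $t$, an advisor suggests to each driver a path drawn from $\hat f^t(\theta)/u$. An *expert* is a map $\phi:\mathcal P\to\mathcal P$ applied to the suggestion. The identity follows the advice, and the constant maps are the fixed routes. Fix any set of experts that contains the identity.

The drivers departing at $\theta$ run Hedge [10] on the experts' expected costs, normalized by $\theta$:

$$x^t_\phi(\theta)\propto x^1_\phi(\theta)\exp\Big(-\frac1{\sqrt t}\sum_{t'<t}\ell^{t'}_\phi(\theta)\Big),\qquad \ell^t_\phi(\theta)=\sum_P\frac{\hat f^t_P(\theta)}{u\theta}\,d_{\phi(P)}(\theta;f^t).$$

Here $f^t$ is the flow that results when a fraction $x^t_\phi(\theta)$ of these drivers uses expert $\phi$, independently of the suggestion.

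**Theorem 5.1.** *There are a sequence of advice, fixed in advance, and a constant $\zeta_0>0$, depending on the network, with the following property. If $x^1_{\rm id}(\theta)\ge1-\zeta_0$ for all $\theta$, then $x^t_{\rm id}\to1$ uniformly. Moreover, on a set of days of lower density at least $1-\varepsilon$, we have $d_P(\theta;f^t)\ge\alpha n\theta/2$ for all $P$ and $\theta$.*

We need a continuity estimate.

**Lemma 5.2.** *For an acyclic network with zero transit times there is a constant $\Lambda$ such that, if $|f_P-\hat f_P|\le u\zeta$ everywhere for all $P$, then $|d_P(\theta;f)-d_P(\theta;\hat f)|\le\Lambda\zeta\theta$.*

*Proof.* We show, in topological order, that the two cumulative inflows of each path into each edge differ by $O(\zeta\xi)$ at time $\xi$. This is clear at the origin.

If it holds at $e$, then (2.1) gives $|D_e(\xi)-\hat D_e(\xi)|=O(\zeta\xi)$. A path's cumulative outflow at time $D_e(\xi)$ equals its cumulative inflow at time $\xi$, and outflow rates are at most $\nu_e$. So the two cumulative outflows differ by $O(\zeta\xi)$ at time $D_e(\xi)\ge\xi$. Since $D_e$ maps onto $[0,\infty)$, this completes the induction.

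All inflow rates are bounded, so the maps $D_e$ are uniformly Lipschitz, and $D_e(0)=0$. Composing them along $P$ proves the lemma. □

*Proof of Theorem 5.1.* Draw the $\hat f^t$ independently from the correlated equilibrium of Theorem 4.1(a). For $\phi\ne\rm id$, define the *planned advantage* on day $t$ to be $\ell^t_\phi-\ell^t_{\rm id}$, computed as if $f^t=\hat f^t$. By (4.1) and Lemma 4.7(a), its expectation is at least $3\beta$, for some $\beta>0$ independent of $\theta$ and $\phi$.

The planned advantage is one of finitely many piecewise continuous periodic functions, evaluated at $\log_\rho\theta-U$. By the Glivenko–Cantelli theorem, its averages over days almost surely converge uniformly in $\theta$. Fix a sequence for which they do, and for which the event of Theorem 4.1(a) has the right frequency. Then there is a $B_0\ge0$ such that the planned advantages before day $t$ sum to at least $2\beta t-B_0$, for all $t$, $\theta$ and $\phi\neq\rm id$.

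Let $\zeta_1=\min\{1,\beta/(2\Lambda)\}$ and $\zeta_0=\zeta_1e^{-B_0}/2$. Suppose that $1-x_{\rm id}\le\zeta_1$ everywhere on all days before $t$. By Lemma 5.2, the actual advantages before day $t$ sum to at least $\beta t-B_0$. Hence

$$1-x^t_{\rm id}(\theta)\le2\zeta_0e^{B_0-\beta\sqrt t}=\zeta_1e^{-\beta\sqrt t}.$$

By induction this holds for all $t$. Lemma 5.2 now gives $d_P(\theta;f^t)=d_P(\theta;\hat f^t)+o(1)\theta$, and the theorem follows. □

## 6 The price of total anarchy

For finite $H$, the *price of total anarchy* [5] is the worst ratio between the long-run average cost of regret-minimizing play and the optimal cost. A short argument shows that Theorem 4.1 attains it up to a constant factor.

**Theorem 6.1.** *In every network with $n$ vertices and $H<\infty$, for every flow $f^*$,*

$$\frac1T\sum_{t=1}^TC(f^t)\le4n\,C(f^*)+R(T).$$

*Proof.* Let $C^*=C(f^*)$. Under $f^*$, a mass of at least $uH/2$ arrives by time $2C^*$. Let $Q$ be the path of a uniformly random driver from this mass. The total transit time of $Q$ is at most $2C^*$. Edge $e$ releases at most $2C^*\nu_e$ by that time, so $\Pr[e\in Q]\le4C^*\nu_e/(uH)$.

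On any day, the wait at $e$ is at most $F_e(\infty)/\nu_e$, and $\sum_eF_e(\infty)\le(n-1)uH$. Therefore

$$\mathbf E\,d_Q(\theta;f^t)\le\theta+2C^*+4(n-1)C^* .$$

The law of $Q$ does not depend on the day, so the best fixed path in hindsight does at least this well. Averaging over $\theta$ and using $H/2\le C^*$ gives the bound. □

**Corollary 6.2.** *The price of total anarchy for average arrival time in $n$-vertex networks is $\Theta(n)$, both for external regret and for swap regret. The lower bound holds on series-parallel networks with Price of Anarchy 1 and any fixed factor of spare capacity.*

*Proof.* Combine Theorem 6.1, Theorem 4.1(b) and Proposition 2.2. In the network of Theorem 4.1, the optimum and the equilibrium both cost $H/2$. □

## 7 Conclusions

In static routing games, individual no-regret guarantees force equilibrium. In Vickrey's model they do so on parallel links, but not once routes merge. In general networks they allow a loss that is linear in the number of vertices, and neither swap regret nor a constant factor of spare capacity prevents it. A learning-based justification of Nash flows over time must therefore use more about the drivers than their regret.

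Several questions remain. Our constants are very large, and our networks have $O(n^3)$ edges, so the tight bound in terms of edges is open. For $H=\infty$ we have no matching upper bound on the loss of throughput. Our construction uses arbitrarily small platoons, and we have not analyzed finitely many drivers. Finally, Theorem 5.1 needs an advisor who is trusted from the start. We do not know whether Hedge over fixed routes alone always approaches equilibrium.
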